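# A Short Convergence Proof for the Sequence-form Double-oracle Algorithm in Zero-sum Extensive-form Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bošanský, Kiekintveld, Lisý, Čermák and Pěchouček gave a sequence-form double-oracle algorithm for finite two-player zero-sum extensive-form games with perfect recall and moves by Nature. Their main theorem says that the algorithm stops exactly when the best-response values, the value of the restricted game and the value of the complete game agree, that this happens after finitely many iterations, and that the output is a Nash equilibrium. This paper gives a shorter proof of the whole theorem. Apart from ordinary backward induction, it uses one observation: ending play at a temporary leaf of the opponent never lowers a player's expected payoff. Correctness and termination then follow from one chain of inequalities each. The proof covers the best-response search both with and without pruning at temporary leaves.

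**Categories and Subject Descriptors**

I.2.11 [**Distributed Artificial Intelligence**]: Multiagent systems

**Keywords**

extensive-form games, double oracle, sequence form, convergence proof

## 1. INTRODUCTION

Many zero-sum games are too large to solve directly, yet have equilibria that use few of the available strategies. The double-oracle method of McMahan, Gordon and Blum [7] exploits this by solving a small restricted game and enlarging it with best responses. In a matrix game the reason for convergence is immediate. A response that is already available cannot beat the restricted value, so every improving response is new.

Bošanský et al. [2, 1, 3] carried the method over to the sequence form of an extensive-form game, where this reasoning does not apply directly. Only parts of strategies are added, so the restricted tree can end at inner nodes of the complete tree. These *temporary leaves* carry artificial payoffs, and the two games therefore evaluate play differently.

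The proof of the convergence theorem [1, Theorem 4.5] handles this with four lemmas. The first identifies the output of the best-response search. The second bounds its value from below by the value of the complete game. The third bounds it from below by the restricted value, through a case analysis of how a response can leave the restricted game. The fourth extracts progress from the proof of the third. The journal version [3], as I recall it, keeps this plan; all detailed comparisons below are with [1].

Two later analyses are close in spirit but concern different algorithms. McAleer et al. [6] have a short termination argument for XDO, which adds entire pure strategies and so has no temporary leaves. Zhang and Sandholm [9, Proposition 3.5] certify equilibria from truncated trees whose leaves carry both upper and lower payoff bounds.

The proof given here makes the matrix-game argument of [7] work in the presence of temporary leaves. That temporary payoffs are upper bounds is the design idea of [1]. We state this idea as a monotonicity property of the payoff of a *fixed* strategy, and use it in place of the last three lemmas of [1]. In particular, the lower bound by the restricted value is never needed, and its case analysis disappears. Section 5 shows that this bound can even fail when the search is not pruned at temporary leaves. No lemma of [1] is assumed.

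## 2. TECHNICAL BACKGROUND

The complete game $G$ has a finite tree of nodes $H$ with leaves $Z$. The players are $i\in\{1,2\}$, the opponent of $i$ is $-i$, and the payoffs on $Z$ satisfy $u_1+u_2=0$. Each inner node belongs to a player or to Nature, who moves with fixed probabilities. We write $C(h)$ for the product of Nature's probabilities on the path to $h$.

The nodes of each player are partitioned into information sets. An information set $I$ has actions $A(I)$, and actions of different information sets are regarded as different. A pure strategy $\delta\in\Pi_i$ chooses an action $\delta(I)$ at each information set of $i$. A behavior strategy chooses a distribution instead, and its expected payoff is an average of those of pure strategies. We write $u_i(\cdot,\cdot)$ for expected payoff, and $u_i(\cdot,\cdot\mid h)$ for expected payoff when play starts at $h$.

A Nash equilibrium is a pair of strategies from which neither player can profitably deviate. All equilibria of a zero-sum game give player $i$ the same payoff, the value $v_i^*$.

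### 2.1 Sequence Form LP Method

The *sequence* $\mathsf{seq}_i(h)$ lists the actions of $i$ on the path to $h$. The set $\Sigma_i$ contains all such sequences, including the empty sequence $\emptyset$. We assume perfect recall: all nodes of an information set $I$ of player $i$ have the same sequence $\mathsf{seq}_i(I)$.

The *realization plan* $r_i$ of a behavior strategy assigns to each sequence the product of the probabilities of its actions. We use the same symbol for the plan and the strategy. Node $h$ is reached with probability $C(h)\,r_1(\mathsf{seq}_1(h))\,r_2(\mathsf{seq}_2(h))$.

The sequence-form linear program (LP) computes a Nash equilibrium and the value of any finite two-player zero-sum game with perfect recall [5, 8]. The algorithm uses it as a subroutine, and we need nothing else about it.

## 3. DOUBLE-ORACLE METHOD

This section restates the algorithm of [1]. For each player it keeps a set $S_i\subseteq\Sigma_i$ consisting of $\emptyset$ and all prefixes of the sequences generated so far. An iteration has three steps.

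1. Build the restricted game $G'$ from $S_1,S_2$. Solve its LP to obtain an equilibrium $(r'_1,r'_2)$ and values $v_1^{LP}=-v_2^{LP}$.
2. For each $i$, run the best-response sequence algorithm (BRS) against $r'_{-i}$. It returns some sequences of $i$ and a value $b_i=v(BRS(r'_{-i}))$.
3. Stop if neither response improves on the restricted value, that is, if $b_i\le v_i^{LP}$ for both $i$. Otherwise add the returned sequences and their prefixes to $S_1,S_2$, and repeat.

The initial sequences and all tie-breaking are arbitrary.

### 3.1 Definitions

An action $a$ at an information set $I$ of player $i$ is *allowed* if $\mathsf{seq}_i(I)a\in S_i$. The tree $H'$ of $G'$ consists of the nodes reached from the root by allowed actions and moves of Nature. Information sets are inherited from $G$. The sequences occurring in $H'$ are the members of $S_i$ that some member of $S_{-i}$ permits to be executed in full. They form the set $\Sigma'$ of [1, equations (5)–(6)].

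Each player has a fixed, arbitrary *default strategy* $\pi_i\in\Pi_i$. The *extension* $\bar r_i$ of $r'_i$ to $G$ follows $r'_i$ at the information sets where $i$ has a move in $G'$, and follows $\pi_i$ at all others.

### 3.2 Temporary Leaves

A *temporary leaf* of player $j$ is a node of $H'$ that belongs to $j$ and has no allowed action. Let $L_j$ be the set of these nodes. The leaves of $G'$ are the nodes in $L_1$, $L_2$ and $Z\cap H'$.

The restricted payoff $u'_i$ equals $u_i$ on $Z\cap H'$. A temporary leaf is valued by letting its owner continue with the default strategy and letting the other player respond optimally from that node [1, Section 3.2]:

$$u'_i(h)=-u'_{-i}(h)=\max_{\delta\in\Pi_i}u_i(\delta,\pi_{-i}\mid h)\qquad(h\in L_{-i}).\tag{1}$$

### 3.3 Best-response Sequence Algorithm

BRS for player $i$ searches the complete tree with the opponent fixed to $\bar r_{-i}$. It may prune at a temporary leaf of the opponent and use the stored payoff (1) there. Let $K\subseteq L_{-i}$ be the set of nodes where it does so. The basic search of [1, Section 3.3.1] has $K=\emptyset$, and the pruned search of [1, Section 3.3.2] has $K=L_{-i}$. We allow any $K$.

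Delete everything below the nodes of $K$. Give each leaf $z$ of the remaining tree the payoff $w(z)=u'_i(z)$ if $z\in K$, and $w(z)=u_i(z)$ otherwise. For $\sigma\in\Sigma_i$, put

$$c(\sigma)=\sum_{z:\ \mathsf{seq}_i(z)=\sigma}C(z)\,\bar r_{-i}(\mathsf{seq}_{-i}(z))\,w(z).$$

The search adds up these weighted payoffs and takes the best action at each information set $I$ of player $i$. In other words, it evaluates the recursion

$$V(\sigma)=c(\sigma)+\sum_{I:\ \mathsf{seq}_i(I)=\sigma}\ \max_{a\in A(I)}V(\sigma a).\tag{2}$$

The maximizing actions form a pure strategy $q_i$. BRS returns $b_i=V(\emptyset)$ and sequences of $q_i$. Together with their prefixes, these include every sequence that $i$ executes with positive probability when $q_i$ meets $\bar r_{-i}$ in the searched tree. Whether further sequences are returned will not matter.

The two other pruning rules of [1] only speed up the evaluation of (2). One skips branches of probability zero. The other skips actions that payoff bounds have excluded from the maximum.

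## 4. THEORETICAL ANALYSIS

We first identify what BRS maximizes, then prove the monotonicity property, and then derive the theorem.

Fix an iteration and a player $i$. For $X\subseteq L_{-i}$ and $\delta\in\Pi_i$, let $U_X(\delta)$ be the expected payoff of $\delta$ against $\bar r_{-i}$ when play is *stopped at $X$*: on reaching $h\in X$, play ends and $i$ receives $u'_i(h)$. Thus $U_\emptyset(\delta)=u_i(\delta,\bar r_{-i})$ is the true payoff, and $U_K(\delta)$ is the payoff in the searched tree.

The first lemma is the standard backward induction over one player's information sets [4, 8].

**LEMMA 4.1.** $b_i=U_K(q_i)=\max_{\delta\in\Pi_i}U_K(\delta)$.

PROOF. Define $V_\delta$ by (2), taking the action $\delta(I)$ instead of the maximum. Unrolling the recursion shows that $V_\delta(\emptyset)$ is the sum of $c(\sigma)$ over the sequences $\sigma$ all of whose actions are chosen by $\delta$. This sum is $U_K(\delta)$. Induction from the longest sequences gives $V_\delta\le V$, with equality for $\delta=q_i$. □

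**LEMMA 4.2.** *If $X\subseteq Y\subseteq L_{-i}$, then $U_X(\delta)\le U_Y(\delta)$ for every $\delta\in\Pi_i$.*

PROOF. The two payoffs differ only on plays that reach a node $h\in Y\setminus X$, and such a play meets no other temporary leaf. The opponent has no allowed action at $h$. Since $S_{-i}$ is closed under prefixes, the opponent has none below $h$ either, so $\bar r_{-i}$ follows $\pi_{-i}$ from $h$ on. Continuing from $h$ therefore pays $u_i(\delta,\pi_{-i}\mid h)$, and by (1) stopping pays at least as much. □

**THEOREM 4.3** ([1, Theorem 4.5]). *In a finite two-player zero-sum extensive-form game with perfect recall, the algorithm of Section 3 stops in an iteration if and only if*

$$b_i=-b_{-i}=v_i^{LP}=v_i^*.\tag{3}$$

*This happens within $|\Sigma_1|+|\Sigma_2|-1$ iterations, and $(\bar r_1,\bar r_2)$ is then a Nash equilibrium of the complete game.*

PROOF. *Correctness.* If (3) holds, then $b_j=v_j^{LP}$ for both players $j$, so the algorithm stops. Conversely, suppose that it stops. The two lemmas give, for each $i$,

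$$u_i(\bar r_i,\bar r_{-i})\ \le\ \max_\delta U_\emptyset(\delta)\ \le\ \max_\delta U_K(\delta)\ =\ b_i\ \le\ v_i^{LP}.\tag{4}$$

Summed over the two players, both ends of (4) are zero, so equality holds throughout. The first equality says that $i$ has no profitable deviation. Hence $(\bar r_1,\bar r_2)$ is a Nash equilibrium and every term of (4) equals $v_i^*$. This gives (3).

*Termination.* Suppose that BRS returns no sequence outside $S_i$. Play $q_i$ against $\bar r_{-i}$, stopped at $L_{-i}$. This play lies in the searched tree, so with probability one $i$ takes only allowed actions. So does the opponent, who follows $r'_{-i}$ at its nodes in $H'\setminus L_{-i}$. The play therefore stays in $H'$ and ends at a leaf of $G'$, with payoff $u'_i$.

Let $q'$ be a pure strategy of $G'$ that agrees with $q_i$ wherever the action of $q_i$ is allowed. Against $r'_{-i}$ it produces the same play. The two lemmas and the optimality of $r'_{-i}$ in $G'$ give

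$$b_i\ =\ U_K(q_i)\ \le\ U_{L_{-i}}(q_i)\ =\ u'_i(q',r'_{-i})\ \le\ v_i^{LP}.\tag{5}$$

An iteration that does not stop has $b_i>v_i^{LP}$ for some $i$, so it adds a new sequence to $S_i$. There are only $|\Sigma_1|+|\Sigma_2|-2$ nonempty sequences to add. □

## 5. AN EXAMPLE

The original proof uses two statements that the proof above avoids: that $b_i$ is the true payoff of a best response [1, Lemma 4.1], and that $b_i\ge v_i^{LP}$ in every iteration [1, Lemma 4.3]. With temporary leaves valued by (1), the following game shows that they cannot always hold together.

Nature tosses a fair coin, and player 2 then makes a forced move $d$. Player 1, who has not seen the coin, guesses it. A correct guess pays player 1 the amount $1$, and a wrong guess pays $-1$. Every strategy profile has expected payoff $0$.

Start with $S_1=S_2=\{\emptyset\}$. Both children of the root are temporary leaves of player 2. From each of them one of the guesses wins, so (1) values both at $1$, and $v_1^{LP}=1$.

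- Without pruning, $b_1=0<v_1^{LP}$, so the second statement fails.
- With pruning at both temporary leaves, $b_1=1$. No strategy earns this in the complete game, so the first statement fails.

The algorithm itself is unaffected. In either case $b_2=0>-1=v_2^{LP}$, so it adds $d$ and continues, as the proof of Theorem 4.3 requires.

## 6. DISCUSSION AND CONCLUSION

The convergence theorem rests on the ordering $U_\emptyset\le U_K\le U_{L_{-i}}$. The left inequality says that BRS never understates what a deviation earns in the complete game, which gives correctness. The right inequality says that a response with no new sequence earns at least its BRS value in the restricted game, which gives termination. The argument needs no separate treatment of the case $G'=G$, and it does not invoke the minimax theorem for the complete game.

The proof also shows what an implementation must preserve. Of equation (1), it uses only that the restricted payoffs are zero-sum and that $u'_i(h)$ is at least the maximum shown there. Any cheaper estimate with these two properties can be used for the temporary leaves, provided that the LP and the recursion (2) use the same numbers.
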